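# Sharp Logarithmic Rates for Residual Tree Gaussian Processes with Predictive-Process Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process models for large datasets often gain speed by conditioning on a few knots arranged along a partition tree. The residual tree Gaussian process of Ma and Ma (2026) also learns the tree. Its version with predictive-process leaves has the smallest root mean squared error in their experiments, but is not covered by their consistency theorem. We determine how fast this version can converge. The setting is Gaussian regression with uniform inputs on $[0,1]^d$, a fixed Matérn covariance, a finite set of at least two candidate splits, and a fixed number of knots per node, selected from the observations without using the responses.

No tree approaches any continuous truth faster than a fixed power of $1/\log n$. The exponents are governed by the root $q$ of the Moran equation of the cut set, with $q=1+\log_2d$ for midpoint cuts. For random knots and a Hölder truth, the best tree has $L_2$ error $(\log n)^{-1-q+o(1)}$, and the posterior over trees and the nugget contracts in Hellinger distance at rate $(\log n)^{-2+1/(1+q)+o(1)}$. The second exponent cannot be improved for any continuous truth when $d=1$, nor for an explicit Hölder truth when $d\ge2$. Finally, for random knots and fixed hyperparameters, the sequential Monte Carlo algorithm proposed for this model is inconsistent with any subexponential number of particles.

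**Keywords:** Posterior contraction; lower bounds; recursive partitioning; predictive process; sequential Monte Carlo.

## 1 Introduction

Partition trees are a common way to scale Gaussian process (GP) regression. Treed GPs learn a partition and fit independent processes on its cells (Gramacy and Lee 2008). Multi-resolution approximations fix the partition and retain dependence between cells through knots (Katzfuss 2017). The residual tree GP (ResTGP) of Ma and Ma (2026) combines the two ideas. Each node takes $r$ observations as knots and passes the kriging residuals to its children, and the tree receives a Bayesian CART prior (Chipman et al. 1998).

Ma and Ma prove posterior consistency, without a rate, for a latent version with white-noise leaves. Their algorithms instead condition on the noisy responses at the knots. This paper asks how far the consistency theorem can be carried for ResTGP-PP, the implemented model with predictive-process leaves. Exact Matérn regression converges at polynomial rates for sufficiently regular truths (van der Vaart and van Zanten 2011). We show that ResTGP-PP is consistent for Hölder truths and random knots, but that it cannot attain a polynomial rate with fixed $r$, even for a constant truth.

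Earlier work identifies part of the obstacle. Stein (2014) proves limitations of low-rank likelihood approximations. Katzfuss and Guinness (2021) and Geoga and Stein (2022) discuss the accuracy lost by conditioning on noisy responses. Allison et al. (2026) show that prediction from $m$ nearest neighbors has limiting excess squared error equal to the noise variance divided by $m$. In these results the conditioning sets are chosen without the responses. A path in a residual tree holds $O(\log n)$ knots, so they suggest an error of order $(\log n)^{-1/2}$.

Learning the tree changes this rate, because different splits supply different knots. The following heuristic gives the exponents proved below. Write $L=\log n$. On a small cell the prediction error is about $S/N$, where $N\asymp L$ counts the knots on the path and $S$ is the sum of their errors. Choosing among splits can keep $S$ bounded. A cell also has about $1/\delta$ candidate subcells of relative volume $\delta^{1/q}$, so one of them has a fair chance of satisfying $|S|\le\delta$. Spending $J$ levels on such searches covers most of the domain when $\delta\approx J^{-q}$. Taking $J\approx L$ gives the error $L^{-1-q}$ of the best tree. The posterior must also fit the predictive variance, which changes by $J/L^2$ over $J$ levels. Balancing $J^{-q}/L$ against $J/L^2$ gives its rate. Our lower bounds hold simultaneously over all trees.

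Several ingredients have precedents. Gong et al. (2024) show that subsets selected using the responses can outperform random subsets in kernel regression. Our balancing rule is a form of the power of two choices (Azar et al. 1999; Dwivedi et al. 2019), analyzed by exponential drift as in Hajek (1982). Angel et al. (2014) study tilings by randomly available dyadic boxes, whereas we need the volume that one tree can cover when availability is rare. Slow mixing of Markov chain tree samplers is proved by Ronen et al. (2022) and Kim and Ročková (2023). Ye and Ma (2026) observe numerically, in a related model, that sequential Monte Carlo (SMC) can miss better trees. We know of no earlier rates or SMC inconsistency theorem for ResTGP-PP.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 The Residual Tree GP with Predictive-Process Leaves

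### 2.1 Overview of the model

Let $\mathscr D=[0,1]^d$ and let $\mathcal C\subset(0,1)$ contain $M$ relative cut points. A *split* $(j,t)\in\{1,\dots,d\}\times\mathcal C$ divides a box along axis $j$ in proportions $t:1-t$. A *node* is any finite sequence of splits and left or right choices starting from $\mathscr D$. We use the same letter $A$ for its box and write $|A|$ for its volume. Every node has $2dM$ candidate children. A *tree* selects one split at each of its internal nodes.

An observation is *available* at $A$ if it lies in $A$ and is not a knot of an ancestor. The node takes $r$ available observations as knots, or all of them if there are fewer. A node is *active* if it has a knot. We exclude splits that leave a child without data, and call a tree *admissible* if all its nodes are active. Let $U_A$ contain the knots of $A$ and of its ancestors.

Let $\Gamma$ be the covariance of a centered base GP and let $v$ be the nugget. For a set $U$ of observations, define
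$$
\begin{aligned}
\phi_U(x)&=\Gamma(x,U)\{\Gamma(U,U)+v\mathbf I\}^{-1}y_U,\\
\Gamma_U(x,x')&=\Gamma(x,x')-\Gamma(x,U)\{\Gamma(U,U)+v\mathbf I\}^{-1}\Gamma(U,x'),
\end{aligned}
$$
and put $s_U^2(x)=\Gamma_U(x,x)$ and $V_U=v+s_U^2$. A subscript $A$ abbreviates $U_A$. For a tree $T$, the functions $\phi_T$ and $V_T$ equal $\phi_A$ and $V_A$ on each leaf $A$.

Successive kriging of residuals is the same as conditioning on all knots along the path. Hence $N(\phi_T(x),V_T(x))$ is the predictive distribution in Theorem 3(i) of Ma and Ma (2026), and their likelihood is
$$
p_{T,v}(y)=\prod_{i=1}^n N\bigl(y_i;\phi_{U(i)}(x_i),V_{U(i)}(x_i)\bigr).\tag{1}
$$
If $i$ is a knot, $U(i)$ contains the knots preceding it on its path. Otherwise $U(i)=U_A$ for its leaf $A$.

### 2.2 Knot selection

We speak of *random knots* when each node samples uniformly without replacement from its available observations, using independent randomization.

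**Definition 1.** A knot rule is *non-repeating* if, for some $a>0$, with probability tending to one no two nodes of depth at most $a\log n$ share a knot.

This condition compares nodes from different trees as well. Random knots satisfy it by Proposition P1. The default maximin rule of Ma and Ma need not satisfy it.

### 2.3 Posterior inference

Under the CART prior, a node at depth $k$ is split with probability $\rho_0(1+k)^{-\beta_0}$. We condition this prior on admissibility and give $v$ an independent prior. Write $\Pi$ for the joint prior and $Z=\int p_{T,v}(y)\,d\Pi$ for the marginal likelihood.

The SMC sampler (Ma and Ma 2026, Algorithm 1) grows $N_{\rm p}$ trees level by level at fixed hyperparameters. At each pending node it compares stopping with the $dM$ possible splits, treating both prospective children as leaves. It draws a decision with probability proportional to its prior probability times its likelihood. Particles are then reweighted and resampled, and a stopped node is never reopened.

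## 3 Theoretical Results

### 3.1 Assumptions and notation

The following assumptions are in force throughout.

**Assumption 1.** The inputs $x_i$ are iid uniform on $\mathscr D$, and $y_i=g_0(x_i)+\sqrt{v_0}\,\varepsilon_i$ with independent standard normal errors. The function $g_0$ is continuous.

**Assumption 2.** We have $0<\rho_0<1$, $\beta_0>0$, $1/2\in\mathcal C$ and $2\le dM<\infty$. Each split has a fixed positive selection probability.

**Assumption 3.** The integer $r\ge1$ is fixed. Knot selection depends only on the inputs and on independent randomization.

**Assumption 4.** The covariance $\Gamma$ is input-scaled Matérn with fixed variance, ranges and smoothness $\nu>0$. The nugget lies in $[v_-,v_+]$, where $0<v_-<v_0<v_+<\infty$. When it is random, its prior density is bounded away from zero near $v_0$.

Let $q>1$ be the solution of
$$
d\sum_{t\in\mathcal C}\{t^q+(1-t)^q\}=1.\tag{2}
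$$
This is the equation of Moran (1946) for a similarity dimension. Put
$$
L=\log n,\qquad \gamma=2-\frac1{1+q},\qquad \kappa=\frac32+q+\frac d{4\nu}.
$$
With $\mathsf h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, define the Hellinger loss
$$
H^2(T,v)=\int_{\mathscr D}\mathsf h^2\bigl\{N(\phi_T(x),V_T(x)),N(g_0(x),v_0)\bigr\}\,dx.
$$
We abbreviate "with probability tending to one" to *w.h.p.* Minima over $T$ range over all admissible trees, so they may use both the responses and $g_0$.

### 3.2 Accuracy of the best tree

**Theorem 1.** *Fix $v$ and let $E_n=\min_T\|\phi_T-g_0\|_2$. For every $\eta>0$, the following hold w.h.p.*

1. *For every knot rule, $E_n\ge L^{-1-q-d/(4\nu)-\eta}$.*
2. *For random knots, $E_n\ge L^{-1-q-\eta}$.*
3. *If the knots are non-repeating and $g_0$ is Hölder continuous of any positive order, then $E_n\le L^{-1-q+\eta}$.*

*Remark 1.* For random knots, midpoint cuts and $d\ge2$, the exact exponent is $2+\log_2d$ for every Hölder truth. It does not depend on $r$, on $\nu$ or on the smoothness of $g_0$. It increases with $d$ because more axes provide more sets of errors to choose from.

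### 3.3 Posterior contraction

For $0<\beta<\min(\nu,1)/7$ and a sufficiently large integer $b=b(\beta)$, define the $\beta$-Hölder function
$$
g_\beta(x)=\sum_{j=1}^df_\beta(x^{(j)}),\qquad f_\beta(z)=\sum_{k\ge0}b^{-k\beta}\cos(2\pi b^kz),
$$
where $x^{(j)}$ is the $j$th coordinate of $x$.

**Theorem 2.** *Let $\eta>0$.*

1. *If the knots are non-repeating and $g_0$ is Hölder continuous, then $\Pi(H>L^{-\gamma+\eta}\mid\text{data})\to0$ in probability.*
2. *Suppose that $d=1$, or that $d$ is arbitrary and $g_0=g_\beta$. For every knot rule, $\inf_{T,v}H(T,v)\ge L^{-\gamma-\eta}$ w.h.p.*
3. *For every $d$, every continuous $g_0$ and every knot rule, $\inf_{T,v}H(T,v)\ge L^{-\kappa-\eta}$ w.h.p.*

*Remark 2.* Parts 2 and 3 cover maximin knots. They also show that no other prior on these trees and nuggets can do better. If $v$ is fixed at $v_0$, the rate in part 1 becomes $L^{-1+\eta}$, and $H\ge c/L$ w.h.p. for all trees. Learning the nugget is therefore better than knowing it, because it can offset the kriging variance.

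Let $p_0(y)$ be the true density of the responses given the inputs. The next result concerns the likelihood after averaging over all trees.

**Corollary 1.** *Let $G_n=-n^{-1}\log\{Z/p_0(y)\}$. For every $\eta>0$, $G_n\ge L^{-2\kappa-\eta}$ w.h.p. If the hypotheses of both parts 1 and 2 of Theorem 2 hold, then $G_n=L^{-2\gamma+o_P(1)}$.*

### 3.4 Inconsistency of the tree sampler

**Theorem 3.** *Use random knots and fix $v$. Run the SMC sampler with $\log N_{\rm p}=o(n)$, and let $\hat\phi$ be any weighted average of $\phi_T$ over its final particles. For every continuous $g_0$,*
$$
\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\bigl(\|\hat\phi-g_0\|_2>\epsilon\bigr)=1.
$$

*Remark 3.* The result includes $v=v_0$ with a Hölder truth, for which the exact posterior is consistent. The failure occurs at a shallow node where every split introduces unfavorable errors. Deeper knots would repair them, but the one-step proposal sees a log-likelihood loss of order $n$, and all particles stop there.

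## 4 Concluding Remarks

ResTGP-PP predicts from $O(\log n)$ noisy responses. The remaining data affect the prediction only through the tree and the hyperparameters. Choosing the tree gives a gain described by (2), but the rate remains logarithmic, and the one-step sampler does not attain it.

These are asymptotic statements for fixed $r$, and they are compatible with good performance at moderate $n$ and large $r$. They do not concern white-noise leaves, whose means are estimated from all observations in a leaf. Two questions remain open. For $d\ge2$, we have not proved that $\gamma$ is optimal for every individual truth; the unresolved trees have long, extremely thin leaves. Also, Theorems 1 and 2 concern individual trees, including posterior draws, and give no lower bound for the exact posterior average of their predictors.

## References

Allison, R., Maciazek, T., and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.

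Angel, O., Holroyd, A. E., Kozma, G., Wästlund, J., and Winkler, P. (2014). The phase transition for dyadic tilings. *Trans. Amer. Math. Soc.*, 366.

Azar, Y., Broder, A. Z., Karlin, A. R., and Upfal, E. (1999). Balanced allocations. *SIAM J. Comput.*, 29.

Chipman, H. A., George, E. I., and McCulloch, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.*, 93.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, 174.

Geoga, C. J. and Stein, M. L. (2022). A scalable method to exploit screening in Gaussian process models with noise. arXiv:2208.06877.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Gong, A., Choi, K., and Dwivedi, R. (2024). Supervised kernel thinning. arXiv:2410.13749.

Gramacy, R. B. and Lee, H. K. H. (2008). Bayesian treed Gaussian process models with an application to computer modeling. *J. Amer. Statist. Assoc.*, 103.

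Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14.

Katzfuss, M. (2017). A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.*, 112.

Katzfuss, M. and Guinness, J. (2021). A general framework for Vecchia approximations of Gaussian processes. *Statist. Sci.*, 36.

Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Ma, P. and Ma, L. (2026). A residual tree Gaussian process modeling framework for high-dimensional data. arXiv:2610.02893.

Moran, P. A. P. (1946). Additive functions of intervals and Hausdorff measure. *Proc. Cambridge Philos. Soc.*, 42.

Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J., and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

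Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. *Spatial Statistics*, 8.

van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.*, 12.

Ye, C. and Ma, P. (2026). Bayesian treed Vecchia Gaussian process emulation via sequential Monte Carlo. arXiv:2610.36770.

---

# Supplementary Material

Section S.1 collects kriging bounds, and Section S.2 bounds the volume covered by rare leaves. Section S.3 proves the lower bounds. Section S.4 constructs an accurate tree, Section S.5 treats the posterior, and Section S.6 treats the sampler.

Positive constants $c,C$ may change between occurrences. They do not depend on $n$, $v$, the node or the tree. We take $n$ large and, without loss of generality, $\eta$ small. Fix $0<\alpha<\min(\nu,1)$ and write $\|h\|_A^2=|A|^{-1}\int_Ah^2$. The *design* consists of the inputs and the knot selections at all nodes.

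## S.1 Model Properties

**Proposition P1.** *The following hold w.h.p.*

1. *Every active node has depth at most $CL$. In particular $\#U_A\le CL$, and there are at most $n^C$ active nodes.*
2. *We have $|y_{U_A}|^2\le CL$ for all active nodes, and $\max_iy_i^2\le CL$.*
3. *For small fixed $a>0$, there are at most $n^{1/8}$ nodes of depth at most $aL$. Each has volume at least $n^{-1/8}$ and contains between $n|A|/2$ and $2n|A|$ inputs.*

*Moreover, random knots are non-repeating.*

*Proof.* At some depth $k=O(L)$ all nodes have volume at most $n^{-2}$, and there are at most $n^C$ of them. Each contains $j$ or more inputs with probability at most $n^{-j}$. For a large fixed $j$, w.h.p. none does, and then no node at depth $k+j$ is active.

Given the design, $\mathbb Ee^{|\varepsilon_U|^2/4}=2^{\#U/2}$. Markov's inequality and a union bound give part 2. Part 3 follows from binomial tail bounds.

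For the last claim, draw the knots in order of depth. Each node in part 3 has at least $n^{7/8}/3$ available observations, of which at most $rn^{1/8}$ were drawn before. The probability of any repetition is $O(n^{1/4-7/8})$. ∎

Let $\|\cdot\|_*$ be the norm of the reproducing kernel Hilbert space of $\Gamma$ on $\mathbb R^d$. The Matérn spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$, so this is a Sobolev norm of order $\nu+d/2$. In particular,
$$
|h(x)|\le C\|h\|_*,\qquad |h(x)-h(x')|\le C\|h\|_*|x-x'|^\alpha.\tag{S.1}
$$
The function $\Gamma_U$ is the reproducing kernel for the squared norm $\|h\|_*^2+v^{-1}\sum_{u\in U}h(u)^2$. For $1\le\#U\le m$ it follows that
$$
h(x)^2\le s_U^2(x)\Bigl\{\|h\|_*^2+\frac1v\sum_{u\in U}h(u)^2\Bigr\},\qquad
\|\Gamma_U(\cdot,x)\|_*\le s_U(x),\qquad s_U^2(x)\ge\frac cm.\tag{S.2}
$$
The last inequality is the first one applied to $h=\Gamma(\cdot,x)$.

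The kriging weights $\mathbf w(x)=\{\Gamma(U,U)+v\mathbf I\}^{-1}\Gamma(U,x)$ equal $\Gamma_U(U,x)/v$ and satisfy $|\mathbf w|^2\le\Gamma(x,x)/v$. Differentiation gives $\partial_vs_U^2=|\mathbf w|^2$ and $\partial_v\phi_U=-\mathbf w^\top\{\Gamma(U,U)+v\mathbf I\}^{-1}y_U$. Together with $\|\phi_U\|_*^2\le|y_U|^2/v$, this yields
$$
\|\phi_U\|_*+\|\partial_v\phi_U\|_\infty\le C|y_U|,\qquad 0\le\partial_vs_U^2\le C.\tag{S.3}
$$
For $V$ in a compact subset of $(0,\infty)$, the explicit formulas for $P=N(0,v_0)$ and $P'=N(e,V)$ give
$$
\mathsf h^2(P,P')\ge c\{\min(1,e^2)+(V-v_0)^2\},\qquad
\mathrm{KL}(P\|P')\le C\{e^2+(V-v_0)^2\}.\tag{S.4}
$$
They also show that $\mathsf h(P,P')$ is Lipschitz in $(e,V)$.

**Proposition P2 (influence of one knot).** *Let $A\subset\mathscr D$ be a box, $\#U\le m$ and $u\in U\cap A$. Put $\iota=\|\Gamma_U(\cdot,u)\|_A$.*

1. *Always $\iota\ge cm^{-1-d/(4\nu)}$.*
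2. *If $\operatorname{diam}A\le m^{-1/(2\nu)}$, then $\iota\ge c/m$.*
3. *If $u$ is uniform on $A$ and the other points are fixed, then $\mathbb E\iota^{-1}\le Cm\log(2m)$.*

*Proof.* Let $a_1,\dots,a_d$ be the side lengths of $A$, and put $\psi(\ell)=\prod_j\min(1,\ell/a_j)$. For $\ell\le1$, choose a box $Q$ with $u\in Q\subset A$ and sides $\min(a_j,\ell)$. Its relative volume is $\psi(\ell)$.

Split a function $h$ at frequency $1/\ell$. By Cauchy–Schwarz, its high-frequency part is bounded by $C\ell^\nu\|h\|_*$. The derivatives of order $k=\lfloor\nu\rfloor+1$ of its low-frequency part are bounded by $C\ell^{\nu-k}\|h\|_*$. Thus on $Q$ it is within $C\ell^\nu\|h\|_*$ of a polynomial of degree less than $k$. For such polynomials the supremum and root mean square norms are equivalent, uniformly over boxes by rescaling. Hence
$$
|h(u)|\le C\|h\|_Q+C\ell^\nu\|h\|_*.
$$
Take $h=\Gamma_U(\cdot,u)$ and $s=s_U(u)$, so that $h(u)=s^2$ and $\|h\|_*\le s$. Choosing $\ell$ to be a small multiple of $s^{1/\nu}$ gives
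$$
\iota\ge cs^2\psi(s^{1/\nu})^{1/2}.\tag{S.5}
$$
Parts 1 and 2 follow from $s^2\ge c/m$ and the definition of $\psi$.

For part 3, (S.5) bounds $\iota$ below by a constant unless $s$ is small. Let $\chi$ be smooth and supported in $[-1,1]^d$, with $0\le\chi\le1=\chi(0)$. Then $\|\chi((\cdot-u)/\ell)\|_*^2\le C\ell^{-2\nu}$ for $\ell\le1$. For small $s$, choose a power of two $\ell\asymp s^{1/\nu}$ with $\ell\le1$ and $Cs^2\ell^{-2\nu}+s^2/v\le1/2$.

Applying (S.2) to this bump gives $s^{-2}\le2n(u,\ell)/v$, where $n(u,\ell)$ counts the points of $U\setminus\{u\}$ within supremum distance $\ell$ of $u$. Therefore
$$
\iota^{-1}\le C+C\sum_\ell n(u,\ell)\psi(\ell)^{-1/2},
$$
where the sum is over the $O(\log 2m)$ powers of two in $[cm^{-1/(2\nu)},1]$. Finally, $\mathbb En(u,\ell)\le2^dm\psi(\ell)$. ∎

**Proposition P3 (small cells).** *Work on the event of Proposition P1. Let $A$ be active, with center $x_A$ and diameter at most $\Delta$, and put $N_A=v/s_A^2(x_A)\le C\#U_A$. For an active node $B$ at or below $A$, put $W=U_B\setminus U_A$ and $N_B=N_A+\#W$. Then on $B$,*
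$$
\Bigl|s_B^2-\frac v{N_B}\Bigr|+\Bigl|\phi_B-\frac{N_A\phi_A(x_A)+\sum_{u\in W}y_u}{N_B}\Bigr|\le CL^2\Delta^\alpha.
$$

*Proof.* Let $k=\#W$ and $\mathbf w=\{\Gamma_A(W,W)+v\mathbf I\}^{-1}\Gamma_A(W,x)$. Then
$$
\phi_B(x)=\phi_A(x)+\mathbf w^\top\{y_W-\phi_A(W)\},\qquad s_B^2(x)=s_A^2(x)-\mathbf w^\top\Gamma_A(W,x).
$$
By (S.1)–(S.3), $\Gamma_A=s_A^2(x_A)+O(\Delta^\alpha)$ on $A\times A$, and $\phi_A=\phi_A(x_A)+O(\sqrt L\Delta^\alpha)$ on $A$. If both functions were constant, the weights would be $\mathbf w_0=\mathbf 1/N_B$ and the two approximations would be exact.

In general, every entry of $\{\Gamma_A(W,W)+v\mathbf I\}(\mathbf w-\mathbf w_0)$ is $O(\Delta^\alpha)$, because the entries of $\mathbf w_0$ sum to at most one. Thus $|\mathbf w-\mathbf w_0|\le C\sqrt k\Delta^\alpha$. Substitute this bound, together with $k\le CL$ and $|y_W-\phi_A(W)|\le CL$. ∎

## S.2 The Volume Covered by Rare Leaves

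A *family* is a set of nodes that occur together as leaves of some tree, admissible or not. A random marking of nodes has *intensity $p$* if every family of $k$ nodes is entirely marked with probability at most $p^k$.

**Proposition P4.** *Fix $q'>q$. There is a constant $C_*$ with the following property. Let the marking have intensity $p$, and suppose that $w>0$ satisfies $\zeta=C_*pw^{-q'}\le1/2$. Fix a node $A$ and an integer $k_0\ge1$. With probability at least $1-2\zeta^{k_0}$, in every tree containing $A$ and for every $k\ge k_0$, the $k$th largest marked leaf inside $A$ has volume at most $w|A|/k$.*

*Proof.* By rescaling, take $A$ to be the root. Let $F_k$ be the sum of $\prod_B|B|^{q'}$ over all families of size $k$. By (2),
$$
F_1=\Bigl[1-d\sum_{t\in\mathcal C}\{t^{q'}+(1-t)^{q'}\}\Bigr]^{-1}<\infty.
$$
A family of size $k\ge2$ is determined by its last common ancestor $B_0$, the split there, and a nonempty family in each child. Since $\sum_{B_0}|B_0|^{kq'}\le F_1$,
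$$
F_k\le F_1d\sum_{t\in\mathcal C}\sum_{i=1}^{k-1}\{t^i(1-t)^{k-i}\}^{q'}F_iF_{k-i}.
$$
Now $t^i(1-t)^{k-i}\le i^i(k-i)^{k-i}/k^k$. Hence $\tilde F_k=k^{q'k}F_k$ satisfies $\tilde F_k\le F_1dM\sum_i\tilde F_i\tilde F_{k-i}$. Comparison with the Catalan recursion gives $\tilde F_k\le C_*^k$ for $C_*=4dMF_1^2$.

The number of families of $k$ nodes, each of volume greater than $w/k$, is at most $F_k(k/w)^{q'k}$. The probability that one of them is entirely marked is therefore at most $\zeta^k$. Sum over $k\ge k_0$. ∎

Taking $k_0=1$ shows that, with probability at least $1-2\zeta$,
$$
\text{any }K\text{ marked leaves of one tree have total volume at most }w(1+\log K).\tag{S.6}
$$
Admissible trees have at most $n$ leaves. If $p=O(L^{-q-\eta})$, we may choose $w=L^{-1-\eta'}$ with $q'(1+\eta')<q+\eta$. Thus
$$
p=O(L^{-q-\eta})\ \Longrightarrow\ \text{w.h.p. marked leaves cover less than }1/2\text{ in every admissible tree.}\tag{S.7}
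$$

**Proposition P5.** *Let the design determine a set of eligible active nodes, each with $\#U_A\le m$, and a nugget $v_A$ for each of them. Mark an eligible node if $\|\phi_A-g_0\|_A\le\epsilon$ at $v=v_A$. The marking has intensity*

1. *$C\epsilon m^{1+d/(4\nu)}$ in general;*
2. *$C\epsilon m$ if all eligible nodes have diameter at most $m^{-1/(2\nu)}$;*
3. *$C\epsilon m\log(2m)$ for random knots and a common deterministic nugget.*

*Proof.* Fix a family and a tree having it among its leaves. For each member $A$, choose one of its own knots $u_A$. Knots are never reused within a tree, so $u_A$ affects no other member's predictor.

Condition on the design and on all responses except the $y_{u_A}$. The coefficient of $y_{u_A}$ in $\phi_A$ is $\Gamma_A(\cdot,u_A)/v_A$. Put $\iota_A=\|\Gamma_A(\cdot,u_A)\|_A$. Then $A$ is marked only if $y_{u_A}$ falls in an interval of length at most $2v_A\epsilon/\iota_A$. These responses are independent with bounded densities, so the conditional probability that the family is marked is at most $\prod_AC\epsilon/\iota_A$. Proposition P2 gives parts 1 and 2.

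For part 3, we may make every active node with $\#U_A\le m$ eligible. Generate random knots by giving each node an independent random ordering of the indices and taking the first $r$ available ones. Let $u_A$ be the first of these. Condition on the orderings and on which leaf of the fixed tree contains each input. This determines all knot indices in that tree. The locations $u_A$ remain independent and uniform on their leaves, even given all other locations. Apply part 3 of Proposition P2 to each factor. ∎

## S.3 Proofs of the Lower Bounds

### S.3.1 Theorem 1, parts 1 and 2

If $\|\phi_T-g_0\|_2\le\epsilon$, the leaves with $\|\phi_A-g_0\|_A\le2\epsilon$ have total volume at least $3/4$. Take $\epsilon$ to be the claimed lower bound and $m=CL$. Parts 1 and 3 of Proposition P5, respectively, give intensity $O(L^{-q-\eta/2})$. By (S.7), w.h.p. no such tree exists. ∎

### S.3.2 Theorem 2, part 3

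Call a leaf $B$ *accurate* if the average of $\mathsf h^2$ over it is at most $4\epsilon^2$. If $H(T,v)\le\epsilon$, accurate leaves cover at least $3/4$ of the domain. By (S.4), each satisfies
$$
\|\min(1,|\phi_B-g_0|)\|_B\le C\epsilon,\qquad\|v+s_B^2-v_0\|_B\le C\epsilon.\tag{S.8}
$$
The second condition involves only the design. Make $B$ eligible if some $v$ satisfies it, and let $v_B$ be the smallest such value. Since $s_B^2$ increases with $v$, every such value is within $C\epsilon$ of $v_B$.

On the event of Proposition P1, both $|\phi_B-g_0|$ and $|\partial_v\phi_B|$ are at most $C\sqrt L$. Hence accuracy for any $v$ implies
$$
\|\phi_B-g_0\|_B\le C\sqrt L\,\epsilon\quad\text{at }v=v_B.\tag{S.9}
$$
For $\epsilon=L^{-\kappa-\eta}$, part 1 of Proposition P5 gives these marks intensity $O(L^{-q-\eta})$. Apply (S.7). ∎

### S.3.3 Theorem 2, part 2

Let $\epsilon=2L^{-\gamma-\eta}$ with $\eta<1/(1+q)$, and work on the event of Proposition P1. By (S.3), $H$ is $C\sqrt L$-Lipschitz in $v$. It therefore suffices to exclude $H\le\epsilon$ on a grid of nuggets with mesh $L^{-3}$.

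Put $\Delta=L^{-4/\alpha}$, and call a node *small* if its diameter is at most $\Delta L^{-3}$. We show that the accurate leaves have total volume $o(1)$, uniformly over trees and the grid.

**Small leaves.** On a small leaf, $\phi_B-g_0$ has oscillation $o(1)$. Thus (S.8) implies $\|\phi_B-g_0\|_B\le C\epsilon$. For each grid value, mark the small active nodes with this property. Part 2 of Proposition P5 gives intensity $p=C\epsilon L$.

Apply Proposition P4 with $w=(2C_*p)^{1/q'}$ and $k_0=\lceil L^2\rceil$. Its failure probability is at most $2^{1-L^2}$. Its conclusion therefore holds w.h.p. for all $n^C$ nodes of depth at most $CL$ and all grid values simultaneously.

Fix $T$ and $v$. Let $A$ be a node of $T$ at which the diameter first becomes at most $\Delta$, so that $\operatorname{diam}A\ge c\Delta$. By Proposition P3 and (S.8), every accurate leaf $B$ inside $A$ satisfies
$$
|v/N_B-(v_0-v)|\le C\epsilon.
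$$
Since $N_B\le CL$, the values $N_B$ of these leaves differ by at most $C\epsilon L^2$. Each internal node adds exactly $r$ knots. Their depths consequently lie in an interval $[j_0,j_0+J]$, where $J=\lceil C\epsilon L^2\rceil$.

Let $A_0$ be any node of $T$ inside $A$ at depth $\max\{\operatorname{depth}(A),j_0-J\}$. It contains at most $2^{2J}$ accurate leaves. Each small one has volume at most $CL^{-3}|A_0|$. If $A_0=A$, this holds because the longest side of $A$ has shrunk by that factor. Otherwise the leaf is at least $J$ levels below $A_0$, and $J$ grows as a positive power of $L$.

Use this bound for the $k_0$ largest of these leaves and Proposition P4 for the others. Their total relative volume in $A_0$ is at most
$$
CL^{-1}+w(1+2J)\le CL^{-1}+C(\epsilon L)^{1/q'}\epsilon L^2.
$$
At $q'=q$ the last term would be $O(L^{-\eta(1+1/q)})$, so it is $o(1)$ for $q'$ close enough to $q$. The nodes $A_0$ are disjoint and contain all small accurate leaves. These leaves therefore have total volume $o(1)$.

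**Other leaves when $d=1$.** A tree has at most $L^C$ leaves that are not small, and each has depth $O(\log L)$. Use the marks (S.9) with $m=O(\log L)$. Since $\gamma>3/2$, their intensity is at most $L^{-1}$. Taking $w=L^{-1/(2q')}$ in (S.6) bounds their total volume by $o(1)$ w.h.p.

**Other leaves when $g_0=g_\beta$.** Choose $\alpha>7\beta$. On any interval of length $\ell=b^{-k}$, the $k$th term of $f_\beta$ has standard deviation $\ell^\beta/\sqrt2$. The later terms sum in absolute value to at most $\ell^\beta/(b^\beta-1)$. The earlier terms have total oscillation at most $2\pi\ell^\beta/(b^{1-\beta}-1)$. For large $b$, the standard deviation of $f_\beta$ on the interval is thus at least $\ell^\beta/2$.

Take the largest such $\ell$ not exceeding $\Delta L^{-3}/\sqrt d$. Then $\ell^\beta\ge c/L$. If a leaf is not small, at least half its volume is a union of disjoint parallel segments of length $\ell$ along one axis. On each segment $\phi_B$ oscillates by at most $C\sqrt L\ell^\alpha=o(1/L)$. Hence $\phi_B-g_0$ has standard deviation at least $c/L$ and oscillation $o(1)$ there. This gives $\|\min(1,|\phi_B-g_0|)\|_B\ge c/L$, contrary to (S.8). No such leaf is accurate. ∎

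## S.4 Construction of an Accurate Tree

**Proposition P6.** *Suppose that the knots are non-repeating and $g_0$ is Hölder continuous. Take $a$ small enough for Definition 1 and Proposition P1, and put $N_*=raL/2$. Fix $0<\tau<1$ and a deterministic nugget $v=v_n$. There is a tree $T^*$, admissible w.h.p. and of depth at most $aL$, whose leaves $B$ satisfy*
$$
\sum_B|B|\sup_B(\phi_B-g_0)^2=O_P(L^{-2-2q\tau}),\qquad
\max_B\sup_B|s_B^2-v/N_*|=O_P(L^{\tau-2}\log^4L).
$$
*It uses the responses only at knots of nodes of depth at most $aL$.*

*Proof.* **Reduction to a branching random walk.** Bisect the axes cyclically for $O(\log L)$ levels, until both the error in Proposition P3 and the oscillation of $g_0$ on each cell are $O(L^{-2-q})$. Fix a resulting cell $A$. For candidate descendants $B$ of depth at most $aL$, define
$$
S_B=N_A\{\phi_A(x_A)-g_0(x_A)\}+\sqrt{v_0}\sum_{u\in U_B\setminus U_A}\varepsilon_u.
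$$
By Proposition P3, w.h.p. and uniformly on all these nodes,
$$
\phi_B-g_0=S_B/N_B+O(L^{-2-q}),\qquad s_B^2=v/N_B+O(L^{-2-q}).\tag{S.10}
$$
Condition on the design and on the knot responses in the initial levels. We may assume that $N_A\le C\log L$, that $|S_A|\le C\sqrt L\log L$, and that no knots repeat. The increments of $S$ along all candidate edges below $A$ are then iid $N(0,rv_0)$.

Let $X$ be an independent uniform point of $A$, and let $Y$ be the value of $S$ at the current node containing $X$. We grow the tree by two kinds of moves.

**Balancing move.** Fix two distinct splits. For each, average the two child increments with their volume weights and multiply by the sign of $S_B$, taking $\operatorname{sign}0=1$. Use the split with the smaller result.

The signed increment $\xi$ seen by $X$ has a fixed distribution with Gaussian tails. Its mean is the expected minimum of two independent centered normal variables, which is negative. Choose $\lambda>0$ with $\varrho=\mathbb Ee^{\lambda\xi}<1$. The new value satisfies $|Y'|=\bigl||Y|+\xi\bigr|$, so
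$$
\mathbb E(e^{\lambda|Y'|}\mid\text{past})\le\varrho e^{\lambda|Y|}+\mathbb Ee^{-\lambda\xi}.\tag{S.11}
$$

**Search move.** Put $w=L^{-\tau}$ and $\delta=w^q$. At the current node $B$, let $\mathcal F$ contain the candidate descendants whose relative volume is at most $w$ for the first time. Iterating (2) gives $\sum_{B'\in\mathcal F}(|B'|/|B|)^q=1$, so $\#\mathcal F\ge1/\delta$.

Designate one child of each member of $\mathcal F$ in advance. These children have relative volume at least $cw$ and lie within $D\asymp\log L$ levels of $B$. If any has $|S|\le\delta$, grow the path to the first such child and make it a leaf. Extend every other branch by a fixed split to exactly $D$ levels below $B$. All deeper increments remain unexamined.

Suppose that $|S_B|\le C_0$ for a constant $C_0$. Let $F$ be the fraction of $\mathcal F$ with $|S|\le1$, so that $\mathbb EF\ge c/\sqrt D$. Given the increments down to $\mathcal F$, the designated children have independent increments. The search succeeds with conditional probability at least
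$$
1-(1-c\delta)^{F\#\mathcal F}\ge cF.
$$
Therefore $X$ is placed in a leaf with probability at least $cw/\sqrt D$.

**Combining the moves.** First balance until $N_B\ge N_*$. This takes at least $aL/3$ levels, and (S.11) then gives $\mathbb Ee^{\lambda|Y|}\le C$. Next perform $2R$ rounds, where $R=\lceil D^2/w\rceil$. Each round consists of one search followed by $D^2$ balancing moves. Finally, make all remaining nodes leaves. For the analysis, set $Y=0$ once a search has stopped $X$.

A search increases $|Y|$ by at most the largest of $e^{O(D)}$ absolute Gaussian sums, each of variance $O(D)$. The exponential moment of this maximum is at most $e^{CD}$. Together with (S.11), this shows that over one round
$$
\mathbb E(e^{\lambda|Y_{\rm end}|}\mid\text{past})\le C+e^{-cD^2}e^{\lambda|Y_{\rm start}|}.\tag{S.12}
$$
In particular, the exponential moment stays bounded at the end of every round.

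If $|Y|\le D^{3/2}$ at the start of a pair of rounds, (S.12) gives $|Y|\le C_0$ after the first with probability at least $1/2$, for a suitable $C_0$. The pair thus stops $X$ with probability at least $cw/\sqrt D$. The probability that no search stops $X$ is at most
$$
(1-cw/\sqrt D)^R+CRe^{-\lambda D^{3/2}}\le e^{-cD^{3/2}}.
$$
By Cauchy–Schwarz, this event contributes at most $\delta^2$ to the final mean of $S^2$. Hence $\mathbb E\sum_{B\subset A}|B|S_B^2\le2\delta^2|A|$, where the sum is over leaves.

The rounds use $O(L^\tau\log^4L)=o(L)$ levels. The depth is therefore at most $aL$, and every leaf has $0\le N_B-N_*\le CL^\tau\log^4L$. Sum over $A$, and apply Markov's inequality and (S.10). ∎

**Proof of Theorem 1, part 3.** Take $\tau$ close to one in Proposition P6. ∎

## S.5 Posterior Contraction and the Marginal Likelihood

Write $\Lambda_{T,v}=p_{T,v}(y)/p_0(y)$, and let $K(T)$ count the leaves. On the event of Proposition P1, each of the $n$ terms of $\log\Lambda_{T,v}$ is $O(L)$, as is its derivative in $v$.

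We bound the posterior numerator and denominator separately, as in Ghosal and van der Vaart (2017). To allow data-dependent knots, we count their possible indices, as in sample compression (Littlestone and Warmuth 1986).

**Proposition P7.** *Fix $\mu>0$ and let $k=\lceil nL^{-\mu}\rceil$. W.h.p.,*
$$
\log\Lambda_{T,v}\le-\tfrac n2H^2(T,v)+Ck\log L
$$
*for all $v$ and all admissible $T$ with $K(T)\le k$. Also, $\int_{K>k}\Lambda_{T,v}\,d\Pi\le e^{-ck}$ w.h.p.*

*Proof.* A *configuration* consists of a tree with at most $k$ leaves, a set $\mathcal J$ of at most $2rk$ indices, and a depth label at most $CL$ for each index. It makes $i\in\mathcal J$ a knot of the node at that depth containing $x_i$. Formula (1) defines its likelihood, which we set to zero if some such node does not exist. W.h.p. every admissible tree with at most $k$ leaves, together with its actual knots, is a configuration. The number of configurations is at most
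$$
C^k(CnL/k)^{2rk}=e^{O(k\log L)}.
$$

Fix a configuration and $v$. Given the observations in $\mathcal J$, the others are iid from the true law, and there are at least $n/2$ of them. Each contributes the Hellinger affinity $1-H^2/2$ to the conditional mean of $\Lambda^{1/2}$. The knot factors form a density ratio, so their square root has mean at most one. Thus
$$
\mathbb E\{\Lambda^{1/2}e^{nH^2/4}\}\le1.
$$
Apply Markov's inequality and a union bound over configurations and a grid of nuggets with mesh $1/n$. Between grid points, $\log\Lambda+nH^2/2$ changes by $O(L)$ for admissible trees. This proves the first claim.

Proposition P2 of Ma and Ma (2026) states that the CART prior with $0<\rho_0<1$ and $\beta_0>0$ satisfies $\pi(K>k)\le Ce^{-ck}$. Conditioning on admissibility costs at most a factor $(1-\rho_0)^{-1}$. Since $\mathbb E\Lambda_{T,v}=1$ given the design, Markov's inequality proves the second claim. ∎

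**Proof of Theorem 2, part 1.** Apply Proposition P6 with $\tau=1/(1+q)$ and $v_n=v_0N_*/(N_*+1)$. Then $v_n+v_n/N_*=v_0$ and $1+q\tau=2-\tau=\gamma$.

Condition on the design and on the responses at all knots of nodes of depth at most $aL$. These observations contribute $O(n^{1/8}L)$ to $\log\Lambda_{T^*,v_n}$ w.h.p. Let $\Lambda'$ be the product of the remaining factors. By (S.4) and part 3 of Proposition P1, the conditional mean of $-\log\Lambda'$ is at most
$$
Cn\sum_B|B|\sup_B\{(\phi_B-g_0)^2+(V_B-v_0)^2\}=O_P(nL^{-2\gamma}\log^8L).
$$
Also $\mathbb E(\log\Lambda')_+\le\mathbb E\Lambda'=1$. Markov's inequality gives $\log\Lambda_{T^*,v_n}\ge-O_P(nL^{-2\gamma}\log^8L)$. The same bound holds uniformly over $|v-v_n|\le1/n$.

This set of nuggets, together with $T^*$, has prior mass at least $\exp(-Cn^{1/8}L)$. Consequently, w.h.p.,
$$
Z/p_0(y)\ge\exp(-nL^{-2\gamma+\eta/2}).\tag{S.13}
$$
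Proposition P7 with $\mu=2\gamma-\eta$ gives
$$
\int_{H>L^{-\gamma+\eta}}\Lambda\,d\Pi\le\exp(-cnL^{-2\gamma+\eta})
$$
w.h.p. Dividing by (S.13) proves the claim. ∎

If $v$ is fixed at $v_0$, Proposition P6 gives $V_B-v_0=O_P(1/L)$ uniformly over leaves, and the same argument yields the rate $L^{-1+\eta}$. The bound $H\ge c/L$ follows from (S.2) and (S.4). This proves Remark 2.

**Proof of Corollary 1.** The upper bound is (S.13). Suppose that $\inf H\ge L^{-\theta-\eta}$ w.h.p. Proposition P7 with $\mu=2\theta+3\eta$ then gives $Z/p_0(y)\le\exp(-cnL^{-2\theta-3\eta})$ w.h.p. Take $\theta=\kappa$ or $\theta=\gamma$, and recall that $\eta$ is arbitrary. ∎

## S.6 Proof of Theorem 3

**A limiting tree.** Consider a model in which every candidate node has $r$ independent uniform knots in its box, with independent response errors. For any fixed depth, the actual knots and their responses converge jointly in law to this model. Indeed, the empirical distribution of the inputs in each box converges to the uniform distribution, and repetitions have vanishing probability.

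Put $e_A=\phi_A-g_0$ and
$$
\mathcal E(A)=\int_A\Bigl\{\log V_A+\frac{v_0+e_A^2}{V_A}\Bigr\}.
$$
Give stopping at $A$ the score $\mathcal E(A)$, and give a split the sum of $\mathcal E$ over its two children. Let $\mathcal G$ be the possibly infinite tree that always takes the decision with the smallest score.

The score of a split is a nonconstant quadratic function of a response at one of its children's knots. No competing score involves that response, so ties have probability zero. Similarly, $\int_Ae_A^2>0$ almost surely for every node.

**The limiting tree has a leaf almost surely.** Fix $\Theta>0$ and condition on all knots and responses down to depth $k$. Suppose that $\mathcal E(\mathscr D)\le\Theta$ and that $\mathcal G$ has no leaf at a smaller depth. Its nodes at depth $k$ partition $\mathscr D$, and their scores sum to at most $\Theta$.

Since $V_A$ is bounded above and away from zero, $\sum_A\int_Ae_A^2\le C_\Theta$. The nodes with $\|e_A\|_A^2\le2C_\Theta$ therefore cover at least half the domain. Their number is at least $ce^{ck}$, because volumes decrease geometrically with depth.

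Fix such a node $A$ and a candidate child $B$ with knot set $\mathcal R$. Put
$$
z=y_{\mathcal R}-\phi_A(\mathcal R),\qquad
\mathbf w(x)=\{\Gamma_A(\mathcal R,\mathcal R)+v\mathbf I\}^{-1}\Gamma_A(\mathcal R,x).
$$
Then $e_B=e_A+\mathbf w^\top z$ and $0\le V_A-V_B\le C|\mathbf w|^2$. It follows that
$$
\mathcal E(B)-\int_B\Bigl\{\log V_A+\frac{v_0+e_A^2}{V_A}\Bigr\}\ge z^\top\mathbf Qz+\mathbf a^\top z-C_1\operatorname{tr}\mathbf Q,\tag{S.14}
$$
where $\mathbf Q=\int_B\mathbf w\mathbf w^\top/V_B\ne0$ and $\mathbf a=2\int_Be_A\mathbf w/V_B$.

Let $z_1$ be a leading unit eigenvector of $\mathbf Q$. On the symmetric set
$$
\bigl\{z:\ |z_1^\top z|>\sqrt{C_1r},\ |z|\le\sqrt{C_1r}+1\bigr\}
$$
we have $z^\top\mathbf Qz>C_1\operatorname{tr}\mathbf Q$. This set has a fixed positive volume, and $\mathbf a^\top z\ge0$ on at least half of it.

By Markov's inequality, $|e_A(\mathcal R)|$ is bounded by a constant depending on $\Theta$ with probability at least $1/2$. Given $\mathcal R$, the vector $z$ has law $N(-e_A(\mathcal R),v_0\mathbf I)$. Hence the left side of (S.14) is positive with probability at least some $c_\Theta>0$ that does not depend on $k$.

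The $2dM$ candidate children are conditionally independent. With probability at least $c_\Theta^{2dM}$ all of them increase the score, and then $\mathcal G$ stops at $A$. These events are also independent across the nodes $A$. The probability that none occurs tends to zero as $k\to\infty$. Letting $\Theta\to\infty$ shows that $\mathcal G$ has a leaf almost surely.

**All particles contain that leaf.** Given $\zeta>0$, we can now choose $k$ and $\epsilon>0$ such that the following event has probability greater than $1-\zeta$ in the limiting model:

- $\mathcal G$ has a leaf at depth at most $k$;
- at every node of depth at most $k$, competing scores differ by more than $\epsilon$;
- $\int_Ae_A^2>\epsilon^2$ at every such node.

This event is open in the finitely many knot locations and responses involved. By convergence in law, the lower limit of its probability for the actual knots is at least $1-\zeta$.

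The predictors depend continuously on these locations and responses, which are tight. By the uniform law of large numbers, the log-likelihood of the observations available at $A$ under any decision equals
$$
-\frac n2\{\text{score}+|A|\log2\pi\}+o_P(n).
$$
The prior probabilities of decisions at depth at most $k$ are bounded away from zero. On the event above, outside a set of vanishing probability, each proposal at these depths thus differs from the smallest-score decision with probability at most $Ce^{-n\epsilon/4}$.

There are at most $2^{k+1}N_{\rm p}=e^{o(n)}$ such proposals, and resampling only copies existing particles. Hence, apart from an event of vanishing probability, all particles agree with $\mathcal G$ through depth $k$. They share a leaf $A$ on which $\hat\phi=\phi_A$, so $\|\hat\phi-g_0\|_2>\epsilon$. Since $\zeta$ was arbitrary, the theorem follows. ∎
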